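# Lipschitz Stable Error Bounds for Nondifferentiable Convex Inequalities in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g(x)\le b$ be a system of $m$ convex, possibly nondifferentiable, inequalities on $R^n$, equipped with an arbitrary norm. Mangasarian showed that a strong Slater constraint qualification (CQ) with constant $\gamma$ provides, for any $x$ and any $\theta>1$, a feasible point whose distance from $x$ is at most $\theta\gamma$ times the largest violation at $x$. We prove that, for fixed $x$, this point can be chosen as a Lipschitz function of $b$ on the entire set of right-hand sides at which the CQ holds with constant $\gamma$. For $1<\theta\le2$ the Lipschitz constant is at most $C\gamma m^4\log^2(2m)/(\theta-1)$, where $C$ is absolute. The factor multiplying $\gamma$ is thus independent of $n$, of the norm and of $g$. An example shows that it must grow at least like $\sqrt m$.

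**Key Words.** Convex inequalities, error bounds, strong Slater constraint qualification, Lipschitz selections.

**Abbreviated Title.** Lipschitz stable error bounds

## 1 Introduction

Our subject is the family of feasible regions

$$S(b):=\{x \mid g(x)\le b\},\qquad b\in R^m, \tag{1}$$

where $g:R^n\longrightarrow R^m$ is convex and $R^n$ carries an arbitrary norm $\|\cdot\|$. Suppose that $S(b)$ satisfies the strong Slater CQ with constant $\gamma$ (Definition 3.1). Mangasarian [13, Theorem 3.4] proved that for every $x$ and every $\hat\gamma>\gamma$, a projection $p$ of $x$ on $S(b)$ satisfies

$$\|x-p\|\le\hat\gamma\,\|(g(x)-b)_+\|_\infty. \tag{2}$$

Earlier bounds of this kind are due to Hoffman [7], Robinson [15] and Auslender and Crouzeix [2]. Klatte and Li [8] compared the various constraint qualifications. Lewis and Pang [11] and Azé and Corvellec [3] characterized exactly when such a bound holds, and with which constant.

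When $b$ varies and $\gamma$ stays fixed, (2) shows that $S(b)$ is Lipschitz in the Hausdorff metric. It gives no such control on the point $p$. Indeed the projection can move arbitrarily faster than $b$, even for two linear inequalities in the plane with $\gamma=1$ (Example 3.5). The classical remedy is to use the Steiner point of the intersection of $S(b)$ with a ball around $x$; see Aubin and Frankowska [1, Chapter 9]. The resulting Lipschitz constant grows with $n$, as it must for any rule that selects a point from every convex body [14]. The constants in the selection theorems of Shvartsman [16] and Fefferman and Shvartsman [6] likewise grow with the dimension of the sets. Dontchev [5] obtained local selections for metrically regular maps in Banach spaces which are continuous and calm, but are not asserted to be Lipschitz.

Our principal result (Theorem 3.3) removes the dependence on $n$. Fix $x$ and $\gamma$, and let $\hat\gamma=\theta\gamma$ with $1<\theta\le2$. We construct points $p(b)\in S(b)$ that satisfy (2) and also

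$$\|p(b)-p(c)\|\le \frac{C\,m^4\log^2(2m)}{\theta-1}\,\gamma\,\|b-c\|_\infty \tag{3}$$

for all $b$ and $c$ at which the strong Slater CQ holds with constant $\gamma$. Here $C$ is an absolute constant, and nothing is assumed about the shape of this set of right-hand sides. Mangasarian's bound is the statement at one right-hand side. The gain over the Steiner point occurs when $n$ is large compared with $m$. The result also holds in reflexive Banach spaces (Remark 3.4), where that construction is unavailable. We know of no earlier bound of the form (3) that holds for every norm with a factor depending only on $m$ and $\theta$.

The main step is a selection theorem for finitely many right-hand sides (Theorem 2.5). Its proof borrows three ideas. Averaging over random nested partitions comes from Bartal [4] and Lee and Naor [9]. Measuring progress by the volume of a convex set comes from cutting plane methods [10]. The use of local bases inside a stopping-time construction is in the spirit of [6].

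Our notation is as follows. On the space of right-hand sides, $|\cdot|$ is the $\infty$-norm, $|\cdot|_1$ is the 1-norm and $\langle\cdot,\cdot\rangle$ is the scalar product. The vector $v_+$ has components $\max\{v_i,0\}$. Distances $\operatorname{dist}(y,F)$ in $R^n$ are measured with $\|\cdot\|$. A *selection* of a family of sets $F(b)$ is a map $f$ with $f(b)\in F(b)$ for all $b$. The letters $C$ and $C_0$ denote absolute constants.

## 2 A Selection Theorem for Finitely Many Right-Hand Sides

We first isolate the property of the sets (1) that will be used.

**Definition 2.1 Admissible Family** *Let $B\subset R^m$ be finite and nonempty, and let $F(b)$, $b\in B$, be nonempty closed convex subsets of $R^n$. Let $G$ be the convex hull of $\{(y,b)\mid b\in B,\ y\in F(b)\}$. The family is admissible if*

$$\operatorname{dist}(y,F(b))\le|b-c|\qquad\forall b\in B,\ \forall (y,c)\in G. \tag{4}$$

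For $\epsilon\ge0$ let

$$G_\epsilon:=\{(y,c)\mid (y,c')\in G\text{ for some }c'\text{ with }|c-c'|\le\epsilon\}.$$

This set is convex, and $(1-t)G+tG_\epsilon\subset G_{t\epsilon}$ for $0\le t\le1$. By (4),

$$b\in B,\ (y,b)\in G_\epsilon\ \Longrightarrow\ \operatorname{dist}(y,F(b))\le\epsilon. \tag{5}$$

Fix $m$, the norm on $R^n$, and a positive integer $N$. Call a number $K>0$ *sufficient* if every admissible family with at most $N$ members has a $K$-Lipschitz selection. We shall start from a crude sufficient number and show that every large sufficient number can be reduced.

**Lemma 2.2** *The number $N$ is sufficient.*

**Proof** Take a minimum spanning tree of $B$ and choose $f$ arbitrarily in the set at its root. Define $f$ at each other vertex $b$ as a projection on $F(b)$ of the value at the parent of $b$. By (4), $f$ is 1-Lipschitz on each edge. The path in the tree from $b$ to $c$ has fewer than $N$ edges, and by minimality each has length at most $|b-c|$. $\square$

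The reduction rests on the next lemma. If an affine map is nearly a selection, then correcting it is a problem of the original type, scaled by the size of the error.

**Lemma 2.3 Correction of an Affine Map** *Let $K$ be sufficient, and let $F$ be an admissible family with at most $N$ members. Let $a:R^m\longrightarrow R^n$ and $\beta:R^m\longrightarrow R^m$ be affine, with $\beta$ invertible. Suppose that for some $\epsilon>0$,*

$$(a(\alpha),\beta(\alpha))\in G_\epsilon\quad\text{whenever }|\alpha|\le1.$$

*Let $E\subset B$ be nonempty, and suppose that $\alpha_e:=\beta^{-1}(e)$ satisfies $|\alpha_e|\le1/2$ for all $e\in E$. Then there is a map $z:E\longrightarrow R^n$ such that for $e,e'\in E$,*

$$a(\alpha_e)+z(e)\in F(e),\qquad\|z(e)\|\le\epsilon,\qquad\|z(e)-z(e')\|\le4\epsilon K|\alpha_e-\alpha_{e'}|.$$

**Proof** The sets

$$T(e):=\{z\mid \|z\|\le\epsilon,\ a(\alpha_e)+z\in F(e)\}$$

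are closed and convex, and they are nonempty by (5). It suffices to show that they form an admissible family when indexed by the points $4\epsilon\alpha_e$.

Let $(\bar z,\bar\alpha)$ be a convex combination of points $(z,\alpha_{e'})$ with $e'\in E$ and $z\in T(e')$. Then $\|\bar z\|\le\epsilon$ and $(a(\bar\alpha)+\bar z,\beta(\bar\alpha))\in G$. Fix $e\in E$ and put $\sigma:=|\alpha_e-\bar\alpha|$. If $\sigma=0$, then $\bar z\in T(e)$ by (4). Otherwise put

$$\alpha':=\alpha_e+\frac{\alpha_e-\bar\alpha}{2\sigma},\qquad t:=\frac{2\sigma}{1+2\sigma}.$$

Then $|\alpha'|\le1$ and $\alpha_e=(1-t)\bar\alpha+t\alpha'$. Hence

$$(a(\alpha_e)+(1-t)\bar z,\ e)\in(1-t)G+tG_\epsilon\subset G_{t\epsilon}.$$

By (5) there is $z$ with $a(\alpha_e)+z\in F(e)$ and $\|z-(1-t)\bar z\|\le t\epsilon$. It satisfies $\|z\|\le\epsilon$, so that $z\in T(e)$, and $\|z-\bar z\|\le2t\epsilon\le4\epsilon\sigma$. This is (4) for the new family. $\square$

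To find suitable affine maps we introduce sets of approximate normals to $B$. Fix $0<\delta\le1/(16m^2)$, and let $D$ be the unit ball of $|\cdot|_1$. For $b\in B$ and $r\ge0$ define

$$U(b,r):=\{u\in D\mid\langle u,c-b\rangle\le\delta(r+|c-b|)\ \ \forall c\in B\}. \tag{6}$$

This compact convex set contains $\delta D$, increases with $r$, and equals $D$ for large $r$. For $b,c,e\in B$ and $u\in U(c,r)$ we have

$$\langle u,e-b\rangle\le\delta(r+|e-b|+|b-c|)+|b-c|.$$

Therefore

$$U(c,r)\subset U\big(b,\ r+2|b-c|/\delta\big). \tag{7}$$

Normalize volume so that $\operatorname{vol}D=1$. Put $J:=\lceil m\log(1/\delta)/\log(8/7)\rceil$ and

$$r_k(b):=\min\{r\ge0\mid\operatorname{vol}U(b,r)\ge(7/8)^k\},\qquad k=0,\ldots,J. \tag{8}$$

The minimum exists because $U(b,r)=\bigcap_{r'>r}U(b,r')$. Since $\operatorname{vol}U(b,r)\ge\delta^m$, we have $r_J\equiv0$.

The following lemma produces a partial selection that remains useful, as the scale decreases, until these volumes have dropped by a fixed factor.

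**Lemma 2.4 Local Chart** *Let $K$ be sufficient, let $F$ be an admissible family with at most $N$ members, and put*

$$L:=70m^2(1+\delta K).$$

*For any $b_0\in B$, $y_0\in F(b_0)$ and $s>0$ there are an index $k\in\{0,\ldots,J\}$, a set $E\subset B$ and a selection $h$ of $F$ on $E$ with these properties:*

*(i) $r_k(b_0)\le8s/\delta$.*

*(ii) For each $c\in B$ with $|c-b_0|\le2s$ there is $e\in E$ with $|e-c|\le r_k(c)$.*

*(iii) $\|h(e)-y_0\|\le Ls$ and $\|h(e)-h(e')\|\le L|e-e'|$ for $e,e'\in E$.*

**Proof** Put $U_0:=U(b_0,8s/\delta)$, and let $k$ be the least index with $\operatorname{vol}U_0\ge(7/8)^k$. Then (i) holds, and

$$(7/8)^k\ge\tfrac78\operatorname{vol}U_0. \tag{9}$$

List the points $c\in B$ with $|c-b_0|\le2s$ in nondecreasing order of $r_k(c)$. Keep $c$ if its distance from every point already kept exceeds $r_k(c)$. The set $E$ of kept points is nonempty and satisfies (ii). Distinct points $e,e'\in E$ satisfy

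$$\max\{r_k(e),r_k(e')\}<|e-e'|\le4s. \tag{10}$$

By (7),

$$U(e,r)\subset U_0\qquad\text{for }e\in E,\ 0\le r\le4s/\delta. \tag{11}$$

*Step 1: differences of points of $E$ are nearly orthogonal to $U_0$.* Define a norm on $R^m$ by

$$\nu(v):=\delta^{-1}\max_{u\in U_0}|\langle u,v\rangle|.$$

We claim that

$$\nu(e-e')\le8m|e-e'|\qquad\forall e,e'\in E. \tag{12}$$

Let $r:=|e-e'|>0$ and $U':=U(e,r)\cap U(e',r)$. By (8)–(11), each of the two sets being intersected lies in $U_0$ and has at least $7/8$ of its volume. Hence $\operatorname{vol}U'\ge\frac34\operatorname{vol}U_0$. By (6), $|\langle u,e-e'\rangle|\le2\delta r$ on $U'$.

If (12) fails, then after possibly exchanging $e$ and $e'$ there is $u_0\in U_0$ with $\langle u_0,e-e'\rangle>8m\delta r$. Consider

$$U'':=\Big(1-\frac1{2m}\Big)U'+\frac1{2m}u_0\subset U_0.$$

On $U''$ we have $\langle u,e-e'\rangle>2\delta r$, so $U''$ is disjoint from $U'$. Its volume is $(1-\frac1{2m})^m\operatorname{vol}U'\ge\frac12\operatorname{vol}U'$. Thus $\operatorname{vol}U_0\ge\frac98\operatorname{vol}U_0$, a contradiction.

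*Step 2: directions of small $\nu$-norm can be followed within $G_\epsilon$.* Fix $e_0\in E$. By (4) there is $\hat y\in F(e_0)$ with $\|\hat y-y_0\|\le2s$. Put $\rho:=64m^2s$ and $\epsilon:=\delta\rho$, and note that $\rho\le4s/\delta$. We claim that

$$\nu(v)\le\rho\ \Longrightarrow\ \exists y:\ \|y-\hat y\|\le\rho,\ \ (y,e_0+v)\in G_\epsilon. \tag{13}$$

The set $U(e_0,\rho)$ is the polar of the polytope $\Pi$ which is the convex hull of $[-1,1]^m$ and the points

$$\frac{c-e_0}{\delta(\rho+|c-e_0|)},\qquad c\in B.$$

If $\nu(v)\le\rho$, then $\langle u,v\rangle\le\epsilon$ on $U(e_0,\rho)$ by (11). The bipolar theorem gives $v/\epsilon\in\Pi$. Consequently

$$v=w+\sum_{c\in B}q_c(c-e_0),\qquad|w|\le\epsilon,\qquad q_c=\frac{t_c\,\rho}{\rho+|c-e_0|},$$

where $t_c\ge0$ and $\sum t_c\le1$. In particular $\sum q_c\le1$ and $\sum q_c|c-e_0|\le\rho$.

By (4), choose $y_c\in F(c)$ with $\|y_c-\hat y\|\le|c-e_0|$, and put $y:=\hat y+\sum q_c(y_c-\hat y)$. Then $\|y-\hat y\|\le\rho$ and $(y,e_0+v-w)\in G$. This proves (13).

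*Step 3: the affine map.* Choose $v_1,\ldots,v_m$ in the ball $\{\nu\le\rho\}$ so as to maximize the absolute value of their determinant. By Cramer's rule, the coordinates of any $v$ in this basis are bounded in absolute value by $\nu(v)/\rho$. Let $y_i^\pm$ be the points given by (13) for $\pm v_i$, and define

$$a(\alpha):=\frac1m\sum_{i=1}^m\Big(\frac{1+\alpha_i}2\,y_i^++\frac{1-\alpha_i}2\,y_i^-\Big),\qquad\beta(\alpha):=e_0+\frac1m\sum_{i=1}^m\alpha_iv_i.$$

For $|\alpha|\le1$, convexity gives $(a(\alpha),\beta(\alpha))\in G_\epsilon$ and $\|a(\alpha)-\hat y\|\le\rho$. Moreover $a$ is $\rho$-Lipschitz. By (12), the points $\alpha_e:=\beta^{-1}(e)$ satisfy

$$|\alpha_e-\alpha_{e'}|\le\frac{m\,\nu(e-e')}{\rho}\le\frac{|e-e'|}{8s}\le\frac12.$$

Since $\alpha_{e_0}=0$, Lemma 2.3 applies. With its map $z$, put $h(e):=a(\alpha_e)+z(e)\in F(e)$. Then

$$\|h(e)-y_0\|\le2s+\rho+\epsilon\le70m^2s$$

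and

$$\|h(e)-h(e')\|\le(\rho+4\epsilon K)\frac{|e-e'|}{8s}=8m^2(1+4\delta K)|e-e'|.$$

These inequalities give (iii). $\square$

We call $(k,E,h)$ a *chart based at $(b_0,y_0)$ with scale $s$*. We now join charts along random partitions. Near a given point a new chart is needed at only a bounded number of scales, and the possible scales can be listed before the partitions are drawn.

**Theorem 2.5 Lipschitz Selection** *For every $n$ and every norm on $R^n$, every admissible family indexed by a finite subset of $R^m$ has a selection with Lipschitz constant at most $Cm^4\log^2(2m)$.*

**Proof** Let $K$ be sufficient, and let $L$ be as in Lemma 2.4. Consider an admissible family with at least two and at most $N$ members. For $b\in B$ put

$$t_k(b):=\min_{c\in B}\ \max\{|b-c|,\ r_k(c)\}.$$

Each $t_k$ is 1-Lipschitz, and $t_J\equiv0$.

*Step 1: random partitions.* Let $s_j:=2^{-j}\operatorname{diam}B$. Choose $\ell$ so that $3s_\ell$ is less than every distance between distinct points of $B$. The only *cell* of level 0 is $B$. For $1\le j\le\ell$, the cells of level $j$ are the nonempty intersections of $B$ with the cubes

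$$\xi+s_j\big(i+[0,1)^m\big),\qquad i\in Z^m,$$

where $\xi$ is a single random vector, uniformly distributed on $[0,s_0)^m$. These partitions are nested, and cells of level $j$ have diameter at most $s_j$. Considering each coordinate separately gives

$$\Pr\{b\text{ and }c\text{ lie in different cells of level }j\}\le m|b-c|/s_j. \tag{14}$$

There are only finitely many possible sequences of partitions. We fix all the choices below once for each such sequence.

*Step 2: construction.* To each cell $Q$ of level $j$ we attach a chart and a pair $(b_Q,y_Q)$ with $b_Q\in B$, $y_Q\in F(b_Q)$ and

$$|b_Q-b|\le3s_j\qquad\forall b\in Q. \tag{15}$$

Each cell will be called either *renewing* or *inheriting*. The cell of level 0 is renewing. It receives an arbitrary pair, and a chart based at that pair with scale $s_0$.

Let $Q$ have level $j\ge1$, and let its parent $P$ have chart $(k,E,h)$. There are two cases.

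(a) If $t_k(b)>s_j$ for all $b\in Q$, then $Q$ is renewing. Choose $b_Q\in Q$, let $y_Q$ be a projection of $y_P$ on $F(b_Q)$, and give $Q$ a chart based at $(b_Q,y_Q)$ with scale $s_j$.

(b) Otherwise $Q$ is inheriting, and it keeps the chart of $P$. There are $b\in Q$ and $c\in B$ with $|b-c|\le s_j$ and $r_k(c)\le s_j$. The chart was created at a renewing ancestor $Q_0$ of some level $i<j$, and $|c-b_{Q_0}|\le s_j+s_i\le2s_i$. By Lemma 2.4(ii) there is $e\in E$ with $|e-c|\le s_j$. Put $(b_Q,y_Q):=(e,h(e))$.

In both cases (15) holds. At level $\ell$ every cell is a singleton $Q=\{b\}$, and (15) forces $b_Q=b$. Thus $f_\xi(b):=y_Q$ defines a selection of $F$.

For a cell $Q$ of level $j$ with parent $P$ we have

$$\|y_Q-y_P\|\le9Ls_j.$$

Indeed, if $Q$ is renewing, (4) and (15) give the bound $6s_j$. If $Q$ is inheriting and $P$ is renewing, Lemma 2.4(iii) gives $2Ls_j$. If both are inheriting, then $|b_Q-b_P|\le9s_j$ and the Lipschitz property of $h$ applies. Summing over the later levels, we obtain for every cell $Q$ of level $j$

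$$\|f_\xi(b)-y_Q\|\le9Ls_j\qquad\forall b\in Q. \tag{16}$$

*Step 3: the possible levels of renewal.* Let $b$ belong to a renewing cell of level $j\ge1$, whose parent $P$ has a chart with index $k$. Then $t_k(b)>s_j$. If $P$ is inheriting, then $t_k\le s_{j-1}$ at some point of $P$, so $t_k(b)\le2s_{j-1}$. If $P$ is renewing, Lemma 2.4(i) gives $t_k(b)\le8s_{j-1}/\delta$. In either case $j$ belongs to

$$A(b):=\{j\mid 1\le j\le \ell,\ \ s_j<t_k(b)\le16s_j/\delta\text{ for some }k<J\}.$$

This set does not depend on $\xi$, and it has at most $J\log_2(32/\delta)$ elements.

*Step 4: averaging.* Let $b\ne c$. Suppose first that whenever $b$ and $c$ lie in different cells of a level, both cells are inheriting. Then $f_\xi(b)=h(b)$ and $f_\xi(c)=h(c)$ for the chart of their last common cell, and so $\|f_\xi(b)-f_\xi(c)\|\le L|b-c|$.

Otherwise, let $j$ be the first level at which $b$ and $c$ lie in different cells of which at least one is renewing. By Step 3, $j\in A(b)\cup A(c)$. The cells $P\ni b$ and $P'\ni c$ of level $j-1$ either coincide or are both inheriting with the same chart. By (15),

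$$\|y_P-y_{P'}\|\le L(|b-c|+6s_{j-1}).$$

Together with (16), this gives $\|f_\xi(b)-f_\xi(c)\|\le L|b-c|+48Ls_j$.

In all cases, therefore,

$$\|f_\xi(b)-f_\xi(c)\|\le L|b-c|+48L\sum_{j\in A(b)\cup A(c)}s_j\chi_j,$$

where $\chi_j$ is the indicator of the event in (14). Let $f$ be the expectation of $f_\xi$. It is a selection because the sets $F(b)$ are convex. By (14) its Lipschitz constant is at most

$$M(1+\delta K),\qquad M:=70m^2\big(1+96mJ\log_2(32/\delta)\big). \tag{17}$$

We have shown that $M(1+\delta K)$ is sufficient whenever $K$ is.

*Step 5: choice of $\delta$.* By the definition of $J$, we have $M\le C_0m^4\log^2(1/\delta)$. Take $\delta:=\delta_0m^{-5}$ with $\delta_0\le1/16$. Since $\log^2m\le m$,

$$M\delta\le C_0\delta_0\big(50+2\log^2(1/\delta_0)\big)\le\tfrac12$$

for a suitable absolute constant $\delta_0$. Thus $M+K/2$ is sufficient whenever $K$ is. Starting from Lemma 2.2 and iterating, we obtain sufficient numbers converging to $2M$. Hence $3M$ is sufficient. This number does not depend on $N$, $n$ or the norm, and it is at most $Cm^4\log^2(2m)$. $\square$

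## 3 A Lipschitz Stable Error Bound under a Strong Slater CQ

We return to the system (1) and state the CQ of [13] for a general right-hand side. Write $\partial S(b)$ for the set of points of $S(b)$ at which some constraint holds with equality.

**Definition 3.1 Strong Slater CQ** *The strong Slater CQ holds at $b$ with constant $\gamma>0$ if $S(b)\neq\emptyset$ and*

$$\sup_{p\in\partial S(b)}\ \inf_{\hat x:\ g(\hat x)<b}\ \frac{\|\hat x-p\|}{\min_{1\le i\le m}(b_i-g_i(\hat x))}\le\gamma. \tag{18}$$

Our theorem will hold on the following set:

$$B_\gamma:=\{b\mid S(b)\ne\emptyset,\ \ \operatorname{dist}(x,S(b))\le\gamma|(g(x)-b)_+|\ \ \forall x\in R^n\}. \tag{19}$$

The next lemma is Mangasarian's theorem. For completeness we include a proof, based on Robinson's argument [15].

**Lemma 3.2** *If the strong Slater CQ holds at $b$ with constant $\gamma$, then $b\in B_\gamma$.*

**Proof** Let $x\notin S(b)$, let $p\in\partial S(b)$ be a projection of $x$, and put $d:=\|x-p\|$ and $r:=|(g(x)-b)_+|$. For $\hat\gamma>\gamma$, (18) gives $\hat x$ with

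$$\sigma:=\min_i(b_i-g_i(\hat x))>0,\qquad\|\hat x-p\|\le\hat\gamma\sigma.$$

By convexity $(\sigma x+r\hat x)/(\sigma+r)\in S(b)$. Hence $d\le r(d+\hat\gamma\sigma)/(\sigma+r)$, that is, $d\le\hat\gamma r$. Let $\hat\gamma$ decrease to $\gamma$. $\square$

The set $B_\gamma$ may also contain right-hand sides that have no Slater point. For affine $g$ and sufficiently large $\gamma$ it contains every consistent right-hand side [7].

**Theorem 3.3 Lipschitz Stable Global Error Bound** *Let $g:R^n\longrightarrow R^m$ be convex, let $\|\cdot\|$ be any norm on $R^n$, and let $\gamma>0$ and $1<\theta\le2$. For each $x\in R^n$ there is a map $p:B_\gamma\longrightarrow R^n$ such that for all $b,c\in B_\gamma$ we have $g(p(b))\le b$,*

$$\|x-p(b)\|\le\theta\operatorname{dist}(x,S(b))\le\theta\gamma\,\|(g(x)-b)_+\|_\infty, \tag{20}$$

*and*

$$\|p(b)-p(c)\|\le\frac{Cm^4\log^2(2m)}{\theta-1}\,\gamma\,\|b-c\|_\infty. \tag{21}$$

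*In particular, these conclusions hold on the set of all right-hand sides at which the strong Slater CQ holds with constant $\gamma$.*

**Proof** Put $d(b):=\operatorname{dist}(x,S(b))$. By (19),

$$b\in B_\gamma,\ g(y)\le c\ \Longrightarrow\ \operatorname{dist}(y,S(b))\le\gamma|b-c|. \tag{22}$$

It follows that $|d(b)-d(c)|\le\gamma|b-c|$ on $B_\gamma$. For $b\in B_\gamma$ define

$$F(b):=\{y\in S(b)\mid\|y-x\|\le\theta d(b)\},\qquad w(b):=\lambda\,(\gamma b,\ d(b))\in R^{m+1},$$

where $\lambda:=10/(\theta-1)$. The sets $F(b)$ are nonempty, compact and convex, and

$$|w(b)-w(c)|=\lambda\gamma|b-c|. \tag{23}$$

We show that any finitely many of the sets $F(b)$, indexed by the points $w(b)$, form an admissible family. Let $(\bar y,\bar w)$ be a convex combination of points $(y,w(c))$ with $y\in F(c)$, and write $\bar w=\lambda(\gamma\bar c,\bar d)$. By convexity,

$$g(\bar y)\le\bar c,\qquad\|\bar y-x\|\le\theta\bar d.$$

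Fix $b\in B_\gamma$, and put $d:=d(b)$ and $\eta:=|\bar w-w(b)|/\lambda$. By (22) there is $y^1\in S(b)$ with $\|y^1-\bar y\|\le\eta$. Its distance $\Delta$ from $x$ satisfies

$$\Delta\le\theta d+(\theta+1)\eta.$$

If $\Delta\le\theta d$, then $y^1\in F(b)$. Otherwise let $y^0$ be a projection of $x$ on $S(b)$, and put

$$y^2:=(1-t)y^1+ty^0,\qquad t:=\frac{\Delta-\theta d}{\Delta-d}.$$

Then $\|y^2-x\|\le(1-t)\Delta+td=\theta d$, so $y^2\in F(b)$. Moreover,

$$\|y^2-y^1\|\le(\Delta-\theta d)\frac{\Delta+d}{\Delta-d}\le\frac{(\theta+1)^2}{\theta-1}\,\eta.$$

In both cases

$$\operatorname{dist}(\bar y,F(b))\le\Big(1+\frac{(\theta+1)^2}{\theta-1}\Big)\eta\le\lambda\eta=|\bar w-w(b)|,$$

which is (4).

By Theorem 2.5 in dimension $m+1$ and by (23), $F$ has a selection satisfying (21) on each finite subset of $B_\gamma$. The product $\prod_{b\in B_\gamma}F(b)$ is compact, and each of the inequalities (21) defines a closed subset of it. These subsets have the finite intersection property, so they have a common element $p$. It satisfies (20) by the definitions of $F$ and $B_\gamma$. The last assertion follows from Lemma 3.2. $\square$

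If $x\in S(b)$ with $b\in B_\gamma$, then (20) gives $p(b)=x$. Thus a selection satisfying (21) passes through any prescribed feasible point.

**Remark 3.4** Theorem 3.3 holds with the same constant when $R^n$ is replaced by a reflexive Banach space and $g$ is convex and continuous. Section 2 and Lemma 3.2 require of the space only that nonempty closed convex sets have nearest points, since all volumes and polars are taken in $R^m$. In the last step above, the sets $F(b)$ are weakly compact and the conditions (21) are weakly closed.

We end with two examples. The first shows that, for points satisfying the first inequality of (20), the order $1/(\theta-1)$ in (21) is best possible.

**Example 3.5** On $R^2$ with the $\infty$-norm let

$$g(y):=(y_2+\tau y_1,\ y_2-\tau y_1),\qquad\tau>0.$$

Taking $\hat x=p-(0,1)$ in (18) shows that the strong Slater CQ holds at every right-hand side with $\gamma=1$. Let $x:=(0,1)$, $b:=(0,2\tau)$ and $c:=(2\tau,0)$. The distance from $x$ to $S(b)$ is $1/(1+\tau)$, attained at $(-1,\tau)/(1+\tau)$.

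Put $\epsilon:=\theta-1$. Any $y\in S(b)$ with $\|y-x\|\le\theta/(1+\tau)$ satisfies

$$y_2\ge\frac{\tau-\epsilon}{1+\tau},\qquad y_1\le-\frac{y_2}{\tau}\le-\frac{\tau-\epsilon}{\tau(1+\tau)}.$$

The symmetric statement holds for $c$. Hence every selection satisfying (20) has

$$\frac{\|p(b)-p(c)\|}{|b-c|}\ge\frac{\tau-\epsilon}{\tau^2(1+\tau)}.$$

For $\tau=2\epsilon$ and $1<\theta\le2$ this is at least $1/(12(\theta-1))$. For exact projections, where $\epsilon=0$, it tends to infinity as $\tau\longrightarrow0$.

The second example shows that a power of $m$ is needed even if (20) is dropped. It uses the linearization argument of Lindenstrauss [12].

**Example 3.6** Let $m=2k$ and $n=2^k$, and give $R^n$ the 1-norm. Let $T$ be the $k\times n$ matrix whose columns are all the vectors $\sigma\in\{-1,1\}^k$. It maps the unit ball of $R^n$ onto $[-1,1]^k$. With $\mathbf 1$ the vector of ones, put

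$$g(y):=(Ty,-Ty),\qquad b(w):=(\mathbf 1+w,\ \mathbf 1-w),\quad w\in R^k.$$

Then $S(b(w))=\{y\mid|Ty-w|\le1\}$. Each boundary point lies within distance 1 of a point $\hat x$ with $T\hat x=w$. So the strong Slater CQ holds at every $b(w)$ with $\gamma=1$.

Suppose that $p$ is a $\Lambda$-Lipschitz selection on these right-hand sides. Then $\phi(w):=p(b(w))$ is $\Lambda$-Lipschitz and $|T\phi(w)-w|\le1$. Let $H_t$ be the average over $[-t,t]^k$ of the Jacobian of $\phi$, which exists almost everywhere. We have $\|H_tv\|\le\Lambda|v|$ for all $v$. Integration along coordinate lines shows that every entry of $TH_t-I$ is at most $1/t$ in absolute value. A limit point $H$ of $H_t$ as $t\longrightarrow\infty$ therefore satisfies $TH=I$ and $\|Hv\|\le\Lambda|v|$.

Let $h_\sigma$ be the rows of $H$, and let $|\cdot|_2$ be the Euclidean norm. Then

$$k=\operatorname{trace}(TH)=\sum_\sigma\langle h_\sigma,\sigma\rangle\le\sqrt k\sum_\sigma|h_\sigma|_2.$$

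Averaging $\|Hv\|\le\Lambda$ over $v\in\{-1,1\}^k$ and using Khintchine's inequality gives $\Lambda\ge\sum_\sigma|h_\sigma|_2/\sqrt3$. Hence

$$\Lambda\ge\sqrt{m/6}.$$

## 4 Conclusion

For a fixed point $x$, the global error bound given by the strong Slater CQ can be realized by feasible points that depend in a Lipschitz manner on the right-hand side, throughout the set on which the CQ holds with a given constant $\gamma$. The Lipschitz constant exceeds $\gamma$ by a factor that is polynomial in the number of constraints and independent of the number of variables and of the norm. The best such factor, for fixed $\theta$, lies between orders $\sqrt m$ and $m^4\log^2(2m)$, and we have not determined it. The theorem is an existence result: we make no claim about efficient computation of $p$, or about its dependence on $x$.
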